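# The Price of Discretization in Maximum Trip Covering on Segments and Tree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** In the maximum trip covering problem, $m$ facilities are placed on a high-speed network in the Euclidean plane. A trip is covered when its fastest route through two of them meets an acceptance level. Körner, Mesa, Perea, Schöbel and Scholz solved the case $m=2$ with a finite dominating set that does not depend on the demand. We determine how far such demand-independent sets can go. When $m$ may grow with the number $N$ of origin-destination pairs, guaranteeing a fraction $\frac12+\varepsilon$ of the optimum can require $N^{\Omega(\sqrt{\log N})}$ sites, even on a segment with acceptance levels proportional to distance. For every fixed $\varepsilon>0$, polynomially many sites guarantee $\frac12-\varepsilon$ on every tree with straight edges. If $(1+p)m$ of the sites may be opened, $0\le p\le1$, the threshold becomes $1-(1-p)^2/2$. For fixed $m\ge2$, exact dominating sets on a segment have worst-case size $\Theta(N^m)$. Finally, for demand points off the line, two distinct level curves meet in at most eight points, and eight is attained. No complexity assumption is used.

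**Keywords** Location · Trip Covering · Finite Dominating Set · Lower Bound

## 1 Introduction

Finite dominating sets are a standard tool of network location. One lists a few sites among which an optimal solution must lie, and then solves a discrete problem. The classical example is Hakimi's theorem [5] that the vertices suffice for the median problem, whatever the weights and the number of facilities. Many results of this kind are surveyed in [6], and [13] gives one for stops along a railway line.

Körner, Mesa, Perea, Schöbel and Scholz [7] brought this tool to the covering of origin-destination pairs (O/D pairs) in a mixed planar-network space. For two facilities on a segment and $N$ pairs, they obtain $O(N^2)$ candidates by intersecting level curves. The candidates depend on the geometry and the acceptance levels, but not on the demand. For more facilities they turn to branch and bound.

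To see the question this leaves, consider an operator who draws up a list of possible station sites along a high-speed line. Later, when traffic forecasts are available, $m$ stations are chosen from the list. What share of the best possible coverage can a list of reasonable length guarantee? We show that for lists of polynomial length the threshold is one half. Travelers are assumed to take the fastest route, acceptance levels must be met exactly, and the list must serve every nonnegative demand matrix.

- For arbitrarily large $N$ there is an example on a segment, with $m\le N$, in which no list of $N^{\sqrt{\log N}/80}$ sites guarantees more than $\frac12+o(1)$ of the optimum. This is the main result (Theorem 3). The acceptance levels are a fixed fraction of the direct distance, as in all the examples of [7].
- On a tree with $M$ straight edges, $(9MN)^{J+1}$ sites guarantee $\frac12-\frac1{4J}$, for all $m$ at once (Theorem 4). The two bounds still match when additional facilities are allowed (Corollary 1).
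- Exact optimality on a segment can require $(N/(8m^2))^m$ sites (Theorem 1). In particular, the order $N^2$ in [7] cannot be improved.
- In [7] the number of intersections of two level curves is bounded by 16, of which at most twelve are finite, and no more than four were observed. For demand points off the line and general acceptance levels, the maximum is eight (Theorem 2).

The trip covering criterion goes back to [8]. López-de-los-Mozos, Mesa and Schöbel [9] developed the model of [7] further, again for one or two transfer points. The closest lower bound we know is due to Puerto and Rodríguez-Chía [12], who showed that the ordered median problem with several facilities has no exact dominating set of polynomial size, even on a path. Theorem 1 is in that spirit. We know of no earlier lower bound on dominating sets for trip covering, exact or approximate.

Section 2 fixes the notation and shows how O/D pairs can represent linear inequalities. Section 3 treats exact dominating sets and Section 4 approximate ones. Section 5 lists what remains open.

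## 2 Problem Formulation and Notation

We use the model of [7].

- $\mathcal A=\{A_1,\dots,A_n\}\subset\mathbb R^2$ is the set of demand points, $n\ge2$, and $N=\binom n2$ is the number of O/D pairs.
- $\mathcal T$ is a tree in the plane with $M$ straight edges, and $d_{\mathcal T}$ is the length of a path in $\mathcal T$. A segment $[0,L]\times\{0\}$ is identified with $[0,L]$.
- Given a speed factor $\alpha\in(0,1)$, the trip from $A_i$ to $A_j$ with entry $X$ and exit $Y$ takes time
$$h_{ij}(X,Y)=\|A_i-X\|+\alpha\, d_{\mathcal T}(X,Y)+\|Y-A_j\|,$$
where the norm is Euclidean.
- The acceptance levels satisfy $0\le d_{ij}=d_{ji}<\|A_i-A_j\|$. They are *$\beta$-proportional* if $d_{ij}=\beta\|A_i-A_j\|$ for all pairs.
- $T=(t_{ij})_{i<j}$ is a nonnegative demand matrix.

All the data except $T$ form a *layout*. A finite set $\mathcal X\subset\mathcal T$ *covers* the pair $(i,j)$ if $h_{ij}(X,Y)\le d_{ij}$ for some $X,Y\in\mathcal X$. By the triangle inequality, $X\ne Y$ in that case. This is the minimal overall distance rule of [7]. Let $F_T(\mathcal X)$ be the total demand of the covered pairs. For $m\ge2$ and $Z\subset\mathcal T$ put
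$$\mathrm{OPT}_m(T,Z)=\max\{F_T(\mathcal X):\mathcal X\subset Z,\ |\mathcal X|\le m\},\qquad \mathrm{OPT}_m(T)=\mathrm{OPT}_m(T,\mathcal T).$$
Logarithms are to base 2.

**Definition 1** A finite set $Z\subset\mathcal T$ is *$\rho$-dominating* for $m$ facilities if $\mathrm{OPT}_m(T,Z)\ge\rho\,\mathrm{OPT}_m(T)$ for every demand matrix $T$. It is *exact* if $\rho=1$.

The set $Z$ may depend on the layout and on $m$ in any way, and need not be efficiently computable.

Our lower bounds are built on the segment $[0,m+1]$. For $k=1,\dots,m$, the $k$-th *window* is $W_k=[k-\frac13,k+\frac13]$. Given a scale $\eta>0$, the *local coordinate* of $x\in W_k$ is $(x-k)/\eta$.

**Definition 2** A *block* $(k,l;\sigma,\tau;\Theta,\Theta')$ consists of indices $1\le k<l\le m$, coefficients $\sigma,\tau\in\{-1,0,1\}$ and finite sets $\Theta,\Theta'\subset\mathbb R$.

A block stands for the inequalities $\sigma\xi+\tau\xi'\le\theta+\theta'$, with $\theta\in\Theta$ and $\theta'\in\Theta'$, between local coordinates in $W_k$ and $W_l$. The next lemma realizes all of them with $|\Theta|+|\Theta'|$ demand points.

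**Lemma 1** *Let $0<\alpha<\beta<1$ and $Q,\gamma>0$, and let finitely many blocks be given. There are a scale $\eta>0$ and, for each block, points $A(\theta)$, $\theta\in\Theta$, and $B(\theta')$, $\theta'\in\Theta'$, all distinct, with the following properties under $\beta$-proportional acceptance levels.*

*(a) If $|\xi|,|\xi'|\le Q$ and $\sigma\xi+\tau\xi'\le\theta+\theta'$, then the entry $k+\eta\xi\in W_k$ and the exit $l+\eta\xi'\in W_l$ cover the trip from $A(\theta)$ to $B(\theta')$.*

*(b) If any entry $x$ and exit $y$ cover that trip, then $x\in W_k$ and $y\in W_l$, and their local coordinates satisfy $\sigma\xi+\tau\xi'\le\theta+\theta'+\gamma$.*

*Proof* Consider one block. For $0\le\kappa<\min\{\alpha,1-\alpha\}$ and $a,b\ge0$ define
$$A^a=(k,0)+a\left(-(\alpha+\kappa\sigma),\sqrt{1-(\alpha+\kappa\sigma)^2}\right),$$
$$B^b=(l,0)+b\left(\alpha-\kappa\tau,\sqrt{1-(\alpha-\kappa\tau)^2}\right),$$
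$$G(x,y)=\|A^a-(x,0)\|+\alpha(y-x)+\|(y,0)-B^b\|-\beta\|A^a-B^b\|.$$
The trip time minus the acceptance level is at least $G(x,y)$, with equality if $x\le y$. For $a,b>0$ the function $G$ is smooth and strictly convex, and
$$\nabla G(k,l)=\kappa(\sigma,\tau),\qquad G(k,l)=\Phi(a,b):=a+b+\alpha(l-k)-\beta\|A^a-B^b\|.$$

Both partial derivatives of $\Phi$ are at least $1-\beta$, and $\Phi(0,0)<0$. Hence there is a unique $a_0>0$ with $\Phi(a_0,a_0)=0$, and it depends continuously on $\kappa$. Take $a=b=a_0$. For $\kappa=0$, both $G$ and its gradient vanish at $(k,l)$, so $G$ is positive on the boundary of $W_k\times W_l$. Fix $\kappa>0$ so small that this positivity holds for every block.

Let $\Phi_1,\Phi_2$ be the partial derivatives of $\Phi$ at $(a_0,a_0)$. Define $A(\theta)=A^a$ and $B(\theta')=B^b$ by
$$a=a_0-\kappa\eta(\theta+\gamma/2)/\Phi_1,\qquad b=a_0-\kappa\eta\theta'/\Phi_2 .$$
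Let $\eta\to0$ with all other data fixed. Then
$$G(k,l)=-\kappa\eta(\theta+\theta'+\gamma/2)+O(\eta^2).$$
Under the assumptions of (a), Taylor's formula gives
$$G(k+\eta\xi,\,l+\eta\xi')\le-\kappa\eta\gamma/2+O(\eta^2)<0 .$$
Since also $\eta Q<\frac13$ for small $\eta$, this proves (a).

For small $\eta$, the values of $G$ on the boundary of $W_k\times W_l$ exceed $\max\{0,G(k,l)\}$. By convexity, $G>0$ outside this square. If $(x,y)$ covers the trip, it therefore lies in the interior of the square, and the gradient inequality gives
$$0\ge G(x,y)\ge G(k,l)+\kappa\eta(\sigma\xi+\tau\xi').$$
Thus $\sigma\xi+\tau\xi'\le\theta+\theta'+\gamma/2+O(\eta)<\theta+\theta'+\gamma$, which proves (b).

One small $\eta$ serves all of the finitely many trips. We have shown that the trip time is strictly below the acceptance level on one compact set of pairs $(x,y)$ and strictly above it on another. Both statements survive a small perturbation of the demand points, so the points can be made distinct. □

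## 3 Exact Dominating Sets on a Segment

### 3.1 The number of sites

**Theorem 1** *Let $0<\alpha<\beta<1$ and let $m,q\ge2$ be integers. There is a layout on a segment, with $n=4mq$ points and $\beta$-proportional acceptance levels, in which every exact dominating set for $m$ facilities has at least*
$$q^{2m}\ \ge\ \left(\frac N{8m^2}\right)^m$$
*points.*

*Proof* Let $I=\{0,\dots,q-1\}$. For $\sigma=\pm1$ take the blocks
$$(1,2;\ \sigma,0;\ \sigma I,\ \sigma qI)\quad\text{and}\quad(k-1,k;\ -\sigma,\sigma;\ \sigma q^{2k-2}I,\ \sigma q^{2k-1}I),\quad k=2,\dots,m.$$
We assign the index $k=1$ to the first two blocks. Apply Lemma 1 with $Q=q^{2m}$ and $\gamma=1/(3m)$. This gives $4mq$ points, so $N\le8m^2q^2$.

Let $0\le w<q^{2m}$ be an integer with digits $w_0,\dots,w_{2m-1}$ in base $q$. In each of the two blocks with index $k$, give demand 1 to the pair with
$$\theta=\sigma q^{2k-2}w_{2k-2},\qquad\theta'=\sigma q^{2k-1}w_{2k-1}.$$
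All other demands are 0. By Lemma 1(a), the facilities with local coordinates $w\bmod q^{2k}$ in $W_k$ cover all $2m$ trips.

An exact dominating set must therefore contain at most $m$ points that cover all these trips. By Lemma 1(b), exactly one of them lies in each window. Adding the inequalities for $k=1,\dots,m$ shows that the local coordinate of the point in $W_m$ is within $m\gamma=\frac13$ of $w$. Different values of $w$ thus need different points. □

For $m=2$, the candidate set of [7] therefore has optimal order. For $q=2$, the theorem gives $2^{n/4}$ sites.

*Remark 1* The exponent $m$ is best possible, by a standard use of Helly's theorem (cf. [4]). There are at most $m^2N$ compact convex sets $\{x\in[0,L]^m:h_{ij}(x_k,x_l)\le d_{ij}\}$ with $i<j$. Intersect those that contain a given optimal solution, and let $x^*$ be the lexicographically smallest point of the intersection. It is also optimal. The points of $[0,L]^m$ that precede $x^*$ form a convex set. By Helly's theorem, at most $m$ of the chosen sets suffice to exclude all of them, so these sets determine $x^*$. The coordinates of all points determined in this way form an exact dominating set of size at most $m(1+m^2N)^m$.

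### 3.2 The intersection of two level curves

For $m=2$ and $A_i$ to the left of $A_j$, the method of [7] works with the part inside $[0,L]^2$ of the *level curve*
$$\{(x,y)\in\mathbb R^2:\ \|A_i-(x,0)\|+\alpha(y-x)+\|(y,0)-A_j\|=d_{ij}\}.$$

**Theorem 2** *Let $\alpha\in(0,1)$, and consider two O/D pairs whose points are not on the supporting line of the segment. Their level curves either coincide or have at most eight common points. For every $\alpha$ there are points and acceptance levels for which eight is attained.*

*Proof* After replacing $y$ by $-y$, the first curve has the form
$$R(x)+S(y)-\alpha(x+y)=d,\quad R(x)=\sqrt{(x-a)^2+b^2},\quad S(y)=\sqrt{(y-c)^2+e^2},\tag{1}$$
with $b,e\neq0$. Primed letters refer to the second curve. The left side of (1) is analytic and strictly convex, and it tends to infinity with $\|(x,y)\|$. So each curve is empty, a point, or an analytic Jordan curve.

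Suppose that the curves are distinct and share at least nine points. The function $R'+S'-\alpha(x+y)-d'$ is analytic and not identically zero on the first curve. Its finitely many zeros cut that curve into at least nine arcs, and it has the same sign on five of them. A small change of $d'$ then produces at least ten sign changes. Hence the curves have at least ten common points for all values of the ten parameters in some nonempty open set $U\subset\mathbb R^{10}$, on which $b,e,b',e'\ne0$.

Regard $x,y,R,S,R',S'$ as six complex unknowns, subject to
$$R^2=(x-a)^2+b^2,\qquad S^2=(y-c)^2+e^2,\qquad R+S=\alpha(x+y)+d\tag{2}$$
and the three primed equations. The homogenized system has the following six solutions at infinity:

- four with $(x,y)=(1,-1)$, $(R,S)=\pm(1,-1)$ and $(R',S')=\pm(1,-1)$;
- one with $(x,y)=(1+\alpha,1-\alpha)$ and $(R,S)=(R',S')=(x,-y)$;
- one with $(x,y)=(1-\alpha,1+\alpha)$ and $(R,S)=(R',S')=(-x,y)$.

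If $b=e=b'=e'=0$, each of the two systems confines $(x,y)$ to four lines. For generic $d'$ no line is shared, so the number of solutions is finite. Fibre dimension is upper semicontinuous in a projective family, so the parameters with infinitely many solutions lie in a proper algebraic subset of $\mathbb C^{10}$. Choose parameters in $U$ outside this subset. By Bézout's theorem there are at most $2^4=16$ solutions. We have found six at infinity and ten with $R,S,R',S'>0$, and we now find another.

Let $x_0$ minimize $R(x)-\alpha x$, and let $(x_1,y_1)$ satisfy (1). For every $y$,
$$S(y)+\alpha y+d-\big(R(x_1)-\alpha x_1\big)=S(y)+S(y_1)+\alpha(y-y_1)\ge0,$$
because $S(y)+S(y_1)\ge|y-y_1|$. Hence the equation $R(x)-\alpha x=S(y)+\alpha y+d$ has a unique solution $x=\varphi(y)\le x_0$. The function $\varphi$ is continuous, and
$$\varphi(y)/y\to\omega:=\frac{1-\alpha}{1+\alpha}\qquad\text{as }y\to-\infty.$$
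In the same way, $S'(y)-\alpha y=R'(x)+\alpha x+d'$ has a continuous solution $y=\psi(x)$ with $\psi(x)/x\to\omega$ as $x\to-\infty$.

Since $0<\omega<1$, the function $\varphi(\psi(x))-x$ is positive for very negative $x$. It is negative for $x>x_0$, so it has a zero $x$. With $y=\psi(x)$, the point
$$\big(x,\ y,\ R(x),\ -S(y),\ -R'(x),\ S'(y)\big)$$
is a seventeenth solution. This contradiction proves the upper bound.

For the example, take $a=c=a'=c'=0$. With $b=e=0$ and $d=1$, the first curve is a quadrilateral with its vertices on the axes. Take $b'=e'=\delta$ and $d'=1+\delta/2$. On the quadrilateral,
$$R'+S'-\alpha(x+y)-d'=\big(\sqrt{x^2+\delta^2}-|x|\big)+\big(\sqrt{y^2+\delta^2}-|y|\big)-\delta/2 .$$
This is positive at the four vertices and, for small $\delta>0$, negative at the midpoints of the four sides. The eight sign changes persist when $b=e$ is positive and much smaller than $\delta$.

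Finally, return to the original coordinates, move both destinations a distance $\Lambda$ to the right, and add $\alpha\Lambda$ to $d$ and $d'$. Both curves undergo the same translation. For large $\Lambda$ they lie in the region $x<y$, and the acceptance levels are below the direct distances. Any sufficiently long segment completes the example. □

## 4 Approximate Dominating Sets for $m\ge2$ facilities

### 4.1 The lower bound on a straight-line segment

By Lemma 1, an equation $\xi_w-\xi_v=\theta$ between two windows can be represented by two trips, one for each inequality. A solution with one facility in each window loses one of these trips unless it nearly solves the equation. The chain of equations in Theorem 1 is too weak for a bound of one half, for two reasons. Giving up a few equations breaks it into short pieces. Moreover, a solution may empty some windows and put two facilities in others, and so cover both trips of an equation without solving it.

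We remove both difficulties by placing the equations on the edges of an expander. The graph comes from the Reed–Solomon code, through the known connection between codes, small-bias sets and Cayley graphs [2, 3]. To label it we use the fact, familiar from algebraic decoding [11], that the syndrome of a single error has a Hankel matrix of rank one.

Let $s\ge12$, and let $q$ be a prime with $2^s<q<2^{s+1}$. Put
$$V=\mathbb F_q^{\,2s-1},\qquad m=|V|=q^{2s-1}.$$
Join $v,w\in V$ by an edge if
$$w-v=c\,(1,t,t^2,\dots,t^{2s-2})\quad\text{for some }c\in\mathbb F_q\setminus\{0\},\ t\in\mathbb F_q.\tag{3}$$
The resulting graph is regular of degree $q(q-1)$. For $S\subset V$ let $\mu(S)=|S|/m$, and let $e(S)$ be the fraction of the edges that have both ends in $S$. The next statement is the expander mixing lemma [1] for this graph.

**Lemma 2** *Let $\lambda=2s/q$. Then $|e(S)-\mu(S)^2|\le\lambda\mu(S)$ for every $S\subset V$.*

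*Proof* The characters $v\mapsto\exp(2\pi i\sum_j u_jv_j/q)$, $u\in V$, form an orthonormal eigenbasis of the operator $K$ that averages over neighbors. Let $z$ be the number of zeros in $\mathbb F_q$ of the polynomial $\sum_ju_jt^j$. Averaging the character over the vectors (3) gives the eigenvalue
$$\frac{z(q-1)-(q-z)}{q(q-1)}=\frac{z-1}{q-1}.$$
For $u\ne0$ we have $0\le z\le2s-2$, so this eigenvalue has absolute value at most $\lambda$. Write $\mathbf 1_S=\mu(S)+f$. With respect to the uniform probability measure, $e(S)=\mu(S)^2+\langle f,Kf\rangle$ and $\langle f,f\rangle\le\mu(S)$. □

We next define many integer labelings of $V$. Each edge will see few label differences over all the labelings, whereas a typical pair of vertices will see very many.

For $v=(v_0,\dots,v_{2s-2})$, let $H(v)=(v_{a+b})_{0\le a,b<s}$ be its Hankel matrix, which is linear in $v$. For $Y\in\mathbb F_q^{s\times s}$, list the entries of $Y$ in a fixed order as integers in $\{0,\dots,q-1\}$. Let $[Y]$ be the integer with these digits in base $2q$. This encoding has two properties.

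- **(E1)** The integer $[Y]-[Y']$ determines $Y-Y'$. Indeed, an integer has at most one expansion in base $2q$ with digits strictly between $-q$ and $q$.
- **(E2)** Given $Y-Y'$, there are at most $2^{s^2}$ possible values of $[Y]-[Y']$. Indeed, each digit difference has at most two possible values.

For $P\in\mathbb F_q^{s\times s}$ define the labeling
$$\xi^P_v=[H(v)P],\qquad v\in V,$$
and for an edge $vw$ put $\Theta_{vw}=\{\xi_w^P-\xi_v^P:\ P\in\mathbb F_q^{s\times s}\}$.

**Lemma 3** *(a) $|\Theta_{vw}|\le q^{2s}$ for every edge $vw$.*

*(b) Let $\Xi\subset\mathbb R$ have at most $q^{(s^2-1)/2}$ elements. There are a matrix $P$ and a set $R\subset V$ with $\mu(R)\le(s+1)/q$ such that, for all $v,w\in V$ and $y,y'\in\Xi$,*
$$\big|(y'-y)-(\xi^P_w-\xi^P_v)\big|<\tfrac12\quad\Longrightarrow\quad w-v\in R .$$

*Proof* (a) If (3) holds, then $H(w-v)=c\,gg^{\top}$ with $g=(1,t,\dots,t^{s-1})^\top$. Hence $H(w)P-H(v)P=c\,g(g^\top P)$ takes at most $q^s$ values as $P$ varies. By (E2), $|\Theta_{vw}|\le q^s2^{s^2}\le q^{2s}$.

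(b) Let $\Delta$ be the set of all matrices $Y-Y'$ such that $[Y]-[Y']$ is at distance less than $\frac12$ from a difference of two elements of $\Xi$. Each such difference is that close to at most one integer. By (E1), $|\Delta|\le|\Xi|^2\le q^{s^2-1}$.

Choose $u\in V$ and $P$ independently and uniformly at random. The polynomial $\det H(u)$ has degree $s$. It is nonzero, since $H(u)$ is a permutation matrix when $u_{s-1}=1$ and all other coordinates vanish. A nonzero polynomial of degree $s$ over $\mathbb F_q$ vanishes at a fraction at most $s/q$ of all points [14]. When $H(u)$ is invertible, $H(u)P$ is uniformly distributed. Therefore
$$\Pr[H(u)P\in\Delta]\le\frac sq+\frac{|\Delta|}{q^{s^2}}\le\frac{s+1}q .$$
So for some $P$ the set $R=\{u:H(u)P\in\Delta\}$ satisfies $\mu(R)\le(s+1)/q$. If the inequality in (b) holds, then $H(w-v)P=H(w)P-H(v)P\in\Delta$, that is, $w-v\in R$. □

**Theorem 3** *Let $0<\alpha<\beta<1$. For arbitrarily large $m$ there is a layout on a segment, with $N\ge m$ pairs and $\beta$-proportional acceptance levels, that has the following property. For every set $Z$ of at most $N^{\sqrt{\log N}/80}$ sites there is a nonzero demand matrix $T$ with entries in $\{0,1\}$ such that $m$ unrestricted facilities can cover all the demand, while*
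$$\mathrm{OPT}_{m+r}(T,Z)\le\left(1-\frac12\Big(1-\frac rm\Big)^2+2^{-\sqrt{\log N}/8}\right)\mathrm{OPT}_m(T)$$
*for all $r=0,1,\dots,m$.*

*Proof* **The layout.** Number the elements of $V$ from 1 to $m$, so that each vertex $v$ has a window $W_v$. For each edge $vw$, with $v$ numbered before $w$, take the two blocks
$$(v,w;\ -1,1;\ \Theta_{vw},\{0\})\qquad\text{and}\qquad(v,w;\ 1,-1;\ -\Theta_{vw},\{0\}).$$
Apply Lemma 1 with $Q=(2q)^{s^2}$ and $\gamma=1/(2m)$. There are $mq(q-1)$ blocks, so Lemma 3(a) gives
$$n\le mq(q-1)(q^{2s}+1)\le q^{4s+1}.$$
Hence $m\le N\le q^{9s}$ and $\log N\le9s(s+1)\le16s^2$. Since $s\ge12$, it follows that
$$N^{\sqrt{\log N}/80}\le q^{9s^2/20}\le q^{(s^2-1)/2},\qquad \frac{5s}q\le2^{-s/2}\le2^{-\sqrt{\log N}/8}.\tag{4}$$

**The demand.** Given $Z$, let $\Xi$ be the set of local coordinates of those points of $Z$ that lie in windows. By (4), Lemma 3(b) applies and gives $P$ and $R$. For each edge $vw$, give demand 1 to the pair with $\theta=\xi^P_w-\xi_v^P$ in its first block and to the pair with $\theta=-(\xi^P_w-\xi_v^P)$ in its second block. All other demands are 0. By Lemma 1(a), the $m$ facilities with local coordinates $\xi_v^P$ cover both trips of every edge.

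**Solutions in $Z$.** Let $\mathcal X\subset Z$ have at most $m+r$ points. Let $V_+$ be the set of vertices whose window contains at least one point of $\mathcal X$, and $V_1$ the set of those whose window contains exactly one. For $v\in V_1$, let $y_v\in\Xi$ be the local coordinate of that point.

Call an edge *solved* if both its ends are in $V_1$ and both its trips are covered. Let $e^*$ be the fraction of solved edges. By Lemma 1(b), an edge with an end outside $V_+$ has no covered trip. An unsolved edge inside $V_1$ has at most one. Consequently
$$\frac{F_T(\mathcal X)}{\mathrm{OPT}_m(T)}\le e(V_+)-\tfrac12e(V_1)+\tfrac12e^*.\tag{5}$$

For a solved edge $vw$, both trips use the same two facilities, so Lemma 1(b) gives
$$\big|(y_w-y_v)-(\xi_w^P-\xi_v^P)\big|\le\gamma .$$
Let $C$ be a connected component of the graph of solved edges on $V_1$. Any two vertices $v,w\in C$ are joined by a path of fewer than $m$ solved edges, so for them the left side is less than $m\gamma=\frac12$. By Lemma 3(b), $w-v\in R$. Thus $C$ lies in a translate of $R$, and $\mu(C)\le(s+1)/q$. Lemma 2 now yields
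$$e^*\le\sum_Ce(C)\le\sum_C\mu(C)\big(\mu(C)+\lambda\big)\le\frac{s+1}q+\lambda.\tag{6}$$

Put $a=\mu(V_+)$, $b=\mu(V_1)$ and $p=r/m$. Counting facilities gives $b+2(a-b)\le1+p$, that is, $1-p-b\le2(1-a)$. Also $0\le1-p+b\le1+a$. Therefore
$$(1-p)^2-b^2\le2(1-a^2),\qquad\text{or equivalently}\qquad a^2-\tfrac12b^2\le1-\tfrac12(1-p)^2.\tag{7}$$
By Lemma 2, $e(V_+)\le a^2+\lambda$ and $e(V_1)\ge b^2-\lambda$. Inserting these bounds, (6) and (7) into (5), we obtain
$$\frac{F_T(\mathcal X)}{\mathrm{OPT}_m(T)}\le1-\tfrac12(1-p)^2+2\lambda+\frac{s+1}{2q}\le1-\tfrac12(1-p)^2+\frac{5s}q .$$
The claim follows from (4). □

*Remark 2* The theorem also limits some rules that see the demand. Suppose a rule examines at most $\ell$ pairs at a time, for a constant $\ell$, and produces polynomially many sites from the layout and the demands of those pairs. Intersecting the level curves of pairs with positive demand is such a rule. For demands in $\{0,1\}$ there are at most $(2N+1)^\ell$ possible examinations. All their outputs together form one demand-independent set of polynomial size, to which Theorem 3 applies.

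### 4.2 A matching construction on a tree network

Parametrize each edge of $\mathcal T$ by arc length. Consider a pair $i<j$, an entry with coordinate $x$ on an edge $e$, and an exit with coordinate $y$ on an edge $e'$. If $e\ne e'$, their distance in $\mathcal T$ is $\pm x\pm y$ plus a constant, with fixed signs. The covering condition then reads
$$f(x)+g(y)\le d_{ij},\tag{8}$$
where, up to additive constants, $f$ and $g$ are convex functions of the form
$$x\mapsto\|A-X(x)\|\pm\alpha x,\qquad A\in\mathcal A.\tag{9}$$
Here $X(x)$ is the point of the edge with coordinate $x$. We call the solution set of (8) in $e\times e'$ a *piece*.

If $e=e'$, write (8) twice, with $y-x$ and with $x-y$ in place of the distance. Each solution set is convex. It misses the diagonal, because $d_{ij}<\|A_i-A_j\|$, so it lies on one side of the diagonal. We keep it as a piece if the chosen expression is the true distance on that side. In this way, an entry and an exit cover the pair exactly when they lie in one of its pieces.

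**Construction 1 (Propagated sites)**

*Input:* a layout and an integer $J\ge1$.

1. For each edge $e$, let $Z_0(e)$ consist of the ends of $e$ and one minimizer on $e$ of each function (9).
2. For $t=0,\dots,J-1$, obtain $Z_{t+1}(e)$ from $Z_t(e)$ as follows. For each piece $S\subset e\times e'$ and each $z\in Z_t(e')$, add the ends of the interval $\{x:(x,z)\in S\}$, if it is nonempty. Do the same with entry and exit interchanged.

*Output:* $Z_J=\bigcup_eZ_J(e)$.

Step 2 is an interval form of arc consistency [10]. The proof below stops the propagation at an independent random time for each facility.

**Theorem 4** *The set $Z_J$ has at most $(9MN)^{J+1}$ points. For all $m\ge2$, all $r=0,\dots,m$ and every demand matrix $T$,*
$$\mathrm{OPT}_{m+r}(T,Z_J)\ge\left(1-\Big(\frac12+\frac1{4J}\Big)\Big(1-\frac rm\Big)^2\right)\mathrm{OPT}_m(T).$$

*Proof* We have $\sum_e|Z_0(e)|\le M(2+2n)\le6MN$. An edge is the entry edge of at most $N(M+1)$ pieces and the exit edge of at most as many. Each point therefore creates at most $4N(M+1)\le8MN$ points in a round. This gives the size bound.

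Take an optimal solution, with facility $k$ at coordinate $x_k^*$ on the edge $e_k$, $k=1,\dots,m$. For each covered pair, fix two facilities $k\neq l$ and a piece containing $(x_k^*,x_l^*)$. We call $k$ and $l$ *partners* for that pair.

Let $I_k^0$ be a closed interval between consecutive points of $Z_0(e_k)$ that contains $x_k^*$. Every function (9) is monotone on $I_k^0$. So for each pair assigned to facility $k$ we can designate the left or the right end as *good*, meaning that the corresponding term of (8) is smallest at that end of every closed subinterval of $I_k^0$.

Define $I_k^{t+1}$ as the set of $x\in I_k^t$ that satisfy (8) for every pair assigned to $k$ when the partner $l$ is placed at the good end of $I_l^t$. By induction, $I_k^t$ is a closed interval that contains $x_k^*$ and has its ends in $Z_t(e_k)$. Indeed, moving the partner from $x_l^*$ to the good end of $I_l^t$ preserves (8), so $x_k^*\in I_k^{t+1}$. Moreover, $I_k^{t+1}$ is the intersection of $I_k^t$ with intervals used in Step 2.

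Choose $r$ of the $m$ facilities uniformly at random, and replace each of them by both ends of its interval $I_k^0$. For every other facility $k$, independently choose $t_k\in\{1,\dots,J\}$ uniformly, and move the facility to the left or the right end of $I_k^{t_k}$ with equal probability. This opens at most $m+r$ points of $Z_J$. Consider a covered pair with partners $k,l$. There are three cases.

1. At least one partner, say $l$, was replaced by two points. Then the good end of $I_l^0$ is open. Either the good end of $I_k^0$ or a point of $I_k^1$ is open as well, so the pair remains covered.
2. Neither was replaced by two points and $t_k\ne t_l$, say $t_k>t_l$. Then facility $k$ lies in $I_k^{t_l+1}$. The pair remains covered whenever $l$ moves to its good end, which has probability $\frac12$.
3. Neither was replaced by two points and $t_k=t_l$. The pair remains covered whenever both move to their good ends, which has probability $\frac14$.

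Case 1 fails to occur with probability
$$\frac{(m-r)(m-r-1)}{m(m-1)}\le\Big(1-\frac rm\Big)^2.$$
Given this event, the pair is lost with probability at most
$$\frac12\Big(1-\frac1J\Big)+\frac3{4J}=\frac12+\frac1{4J}.$$
The expected covered demand therefore meets the stated bound, and so does some outcome. □

Theorems 3 and 4 determine the price of discretization.

**Corollary 1** *Fix $p\in[0,1]$. Call $\rho$ attainable if there is a polynomial $\pi$ such that, for every layout and every $m\ge2$, some set $Z$ of at most $\pi(M,N,m)$ sites satisfies*
$$\mathrm{OPT}_{m+\lceil pm\rceil}(T,Z)\ge\rho\,\mathrm{OPT}_m(T)\qquad\text{for all }T.$$
*The supremum of the attainable values is $1-\frac12(1-p)^2$. In particular, it is $\frac12$ when no additional facilities are allowed. The supremum is the same if only segments with $\beta$-proportional acceptance levels are considered, for any fixed $0<\alpha<\beta<1$.*

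*Proof* Theorem 4, with a large fixed $J$, attains every smaller value. In the layouts of Theorem 3 we have $M=1$ and $m\le N$, so any polynomial $\pi(M,N,m)$ is eventually below $N^{\sqrt{\log N}/80}$. Since $\lceil pm\rceil/m\to p$, no larger value is attainable. □

## 5 Conclusions and Extensions

The results give the limits of the dominating set approach of [7].

- For two facilities on a segment, the order $N^2$ of the candidate set is optimal. For demand points off the line, the intersection constant is eight.
- For each fixed $m\ge2$, exact dominating sets on a segment have worst-case size $\Theta(N^m)$.
- When $m$ may grow, every demand-independent list of polynomial length can lose asymptotically half of the optimal coverage. Construction 1 comes arbitrarily close to this bound.

The lower bounds are worst-case statements, and they depend on exact acceptance levels. If a level may be exceeded by $\delta$, a grid of spacing $\delta/2$ loses no trip, because moving both facilities by at most $\delta/4$ adds less than $\delta$ to the trip time. Nor do the bounds restrict methods that choose sites after examining the whole demand matrix.

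Three questions remain open. We do not know whether the value $\frac12$ itself is attainable. For fixed $\rho\in(\frac12,1)$, we do not know whether quasi-polynomially many sites always suffice. Finally, [7] also considers travelers who use the nearest facility. That rule gives the same coverage as ours for $m=2$, but its threshold for larger $m$ is not determined here.
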